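# Near-Minimax Online Learning for Offloading and Autoscaling in Energy Harvesting Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge system that runs on harvested energy must learn how to spend its battery without knowing the statistics of workload, congestion or weather. Xu, Chen and Ren proposed a post-decision state (PDS) learning algorithm for this task and proved that it converges, without a rate. We determine its worst-case sample complexity up to logarithmic factors. Along a single trajectory, the last iterate of the unmodified recursion is $\varepsilon$-accurate after

$$\tilde O\Big(\frac{\kappa^2H^3}{p_{\min}\varepsilon^2}+t_{\rm hit}\Big)$$

slots. Here $H$ is the effective horizon, $\kappa$ bounds both the cost of one slot and the value of one slot's energy, and $p_{\min}$ and $t_{\rm hit}$ are the smallest stationary probability and largest hitting time of the exogenous chain. No convexity is needed. Q-learning, by comparison, has tight horizon dependence $H^4$. For convex costs, we show that the greedy policy is monotone in every slot and becomes $\varepsilon$-optimal at the same cubic rate. A lower bound shows that no algorithm improves either guarantee by more than logarithmic factors.

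## I. Introduction

Placing servers at base stations shortens the response time of mobile applications. When such a site depends on solar or wind power, each unit of energy spent on local processing is unavailable later, when the backhaul may be congested or the battery nearly empty. Offloading and autoscaling must therefore be planned over many slots, using statistics learned in operation.

Xu, Chen and Ren [1] formulated this problem as a Markov decision process (MDP) with discount factor $\delta$. Their PDS algorithm uses each observation to update all battery levels at once. Their Theorem 1 states that it converges to the optimal value function, and their Theorem 2 states that the optimal policy is monotone under convexity. Neither says how long learning takes.

The main concern is the dependence on $H=(1-\delta)^{-1}$. Like Q-learning, the algorithm minimizes over noisy estimates and feeds the result into later updates. In Q-learning the resulting bias raises the sample complexity from the optimal order $H^3$ to $H^4$ [2]. Batch updating alone does not prevent this, since synchronous Q-learning is itself a batch PDS recursion whose exogenous input is the table of sampled transitions.

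In this paper, we show that the battery dynamics do prevent it. Our contributions are as follows.

- We bound the error of the algorithm of [1] in finite time, including its learned costs and delayed value table (Theorem 1). The sample complexity is cubic in $H$ for arbitrary bounded costs and any irreducible exogenous chain. For a given $\kappa$, the battery capacity enters only through a logarithm. Proposition 1 gives conditions under which $\kappa$ is bounded independently of $H$.
- We represent the iterates by a control problem driven by replayed observations, and prove a concentration inequality for every bounded function of the replayed sequence. Two batteries fed by the same inputs separate at bounded speed, so a chaining argument loses only a factor $\log H$ to the minimization.
- In the convex model, we prove a cubic bound for the policy that the algorithm actually uses (Theorem 2). This avoids the factor $H$ usually lost in passing from values to a greedy policy.
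- We prove that both terms of the sample complexity are necessary, for values and for policies, up to a logarithm (Theorem 3).

Section II reviews earlier work. Sections III and IV give the model and the MDP. Section V describes the algorithm and its replay representation. Section VI proves the upper bounds, Section VII proves the lower bound, and Section VIII concludes.

## II. Related Work

PDS learning with batch updates was developed for wireless scheduling [3], [4] and later applied to storage and energy harvesting [1], [5], [6]. Nascimento and Powell [7] learn the slopes of a concave storage value function. The convergence guarantees in this line of work are asymptotic.

For general MDPs with unit costs, Li et al. [2] proved that Q-learning has tight horizon dependence $H^4$. The sharpest single-trajectory bound we know is Peng's $\tilde O(H^4/(\mu_{\min}\varepsilon^2)+\mathfrak h_\star)$ [8], where $\mu_{\min}$ and $\mathfrak h_\star$ are the smallest occupancy and largest reverse hitting time of the state-action chain. With battery capacity $B$, any behavior policy has $\mu_{\min}\le p_{\min}/(B+1)$. Cubic dependence is known for temporal-difference learning, which involves no minimization [2], [9], and for model-based or variance-reduced methods [10], [11].

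For MDPs with exogenous inputs, episodic regret bounds that depend at most logarithmically on the controlled state space appear in [12], [13]. The model-free method of [12] is a close relative of PDS learning. Pla et al. [14] obtain the optimal discounted rate $\tilde O(H^3/\varepsilon^2)$ for i.i.d. inputs by variance reduction. We obtain a cubic rate for Markov inputs, without resets, variance reduction, averaging or an estimated transition model.

Our proofs borrow several ideas. The backward particle, the reversal of excursions and the telescoping of hitting times appear in Peng's analyses [8], [9], and Lemma 2 is a version of his initialization bound. Reading learning-rate weights as a walk through past samples also underlies the certified policies of [15]. The martingale in Step 3 of Theorem 1 is the penalty of information relaxation duality [16], and chaining is classical [17]. To our knowledge, the new elements are the concentration bound for arbitrary path functionals, the chaining over restart times of the optimal policy, and the treatment of marginal values in Theorem 2.

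## III. System Model

We follow [1] and measure energy in integer units.

| Symbol | Meaning |
|---|---|
| $z=(\lambda,e,h)$ | workload, environment and congestion state |
| $g$ | harvested energy |
| $b$, $y$ | battery level before and after the decision |
| $a$, $d(z)$ | computing demand and basic operating demand |
| $B$, $K$ | battery capacity and largest withdrawal in one slot |
| $C^*$, $V^*$ | optimal normal and post-decision value functions |

### A. Workload and environment model

The exogenous state $z(t)$ is an irreducible Markov chain on a finite set $\mathcal Z$, with unknown kernel $P$ and stationary law $p$. It may be periodic or non-reversible, and $z(0)$ is arbitrary. With $T_z=\min\{k\ge0:z(k)=z\}$, put

$$p_{\min}=\min_zp(z),\qquad t_{\rm hit}=\max_{z,z'}\mathbb E_zT_{z'} .$$

Given the whole path of $z$, the harvests $g(t)\ge0$ are independent with unknown laws $P_g(\cdot\mid e(t))$. Each is observed after the decision in its slot.

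### B. Cost model

The action is a computing demand $a\in\{0,\dots,A\}$. Choosing the offloaded workload and the number of servers for a given $a$ is a static problem with known optimal delay cost $c^*_{\rm delay}(z,a)$. Adding battery depreciation, with $\omega\ge0$, gives

$$c(z,a,g)=c^*_{\rm delay}(z,a)+\omega[a-g]^+ .$$

Omitting the argument $g$ from a cost denotes its mean over $g$.

### C. Battery model

Let $b\in\{0,\dots,B\}$. If $b\ge d(z)$, the action must satisfy $a\le b-d(z)$, and it leaves $y=b-d(z)-a$. If $b<d(z)$, then $a=0$ and a generator supplies energy at unit price $\phi$. We consider two rules for this case.

- *Full backup*, the rule of [1]: the additional cost is $\phi d(z)$, and $y=b$.
- *Shortfall backup*: the additional cost is $\phi(d(z)-b)$, and $y=0$.

The next battery level is $\min\{y+g,B\}$.

Theorem 1 uses only three features of the model. Each state $s=(z,b)$ has at most $B+1$ feasible actions. The total cost $c(s,a,g)$ is a known function with values in $[0,c_{\max}]$. The post-decision level $y(s,a)\ge0$ is known and satisfies

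$$0\le b-y(s,a)\le K \tag{1}$$

for an integer $1\le K\le B$. Under either rule we can take $K=\min\{B,d_{\max}+A\}$, where $d_{\max}=\max_zd(z)$.

## IV. Problem Formulation

**Value functions.** The goal is to minimize the expected cost discounted by $\delta\in(0,1)$. The Bellman equations are

$$C^*(s)=\min_a\{c(s,a)+\delta V^*(z,y(s,a))\},\qquad V^*(z,y)=\mathbb E\big[C^*(z',\min\{y+g,B\})\mid z\big]. \tag{2}$$

We fix an optimal deterministic stationary policy $\pi^*$, and write $C^\pi$ for the cost of a policy $\pi$.

**Cost scale.** Define

$$\kappa=\max\Big\{c_{\max},\ \max_{z,\ |y-y'|\le K}|V^*(z,y)-V^*(z,y')|\Big\}. \tag{3}$$

The next result bounds $\kappa$ when backup energy is expensive, which is the regime considered in [1].

**Proposition 1.** *Suppose that $c(z,a-1)-c(z,a)\le\phi$ for all $z$ and $1\le a\le A$.*

*(a) Under full backup with $A=B\ge2d_{\max}$, we have $\kappa\le c_{\max}+2\phi B$.*

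*(b) Under full backup, if $V^*$ is non-increasing in $y$, then $\kappa\le\max\{c_{\max},2\phi K\}$.*

*(c) Under shortfall backup, $\kappa\le\max\{c_{\max},\phi K\}$.*

Case (a) has the dynamics and action set of [1]. None of the bounds involves $\delta$ or the exogenous chain, and those in (b) and (c) stay bounded as $B$ grows with $A$ fixed. The monotonicity in (b) is asserted in [1, Lemma 2]. We keep it as a hypothesis because the argument there does not treat the backup branch.

*Proof.* Under full backup, an action that withdraws $x=b-y$ satisfies

$$c(s,a)\ge c(z,0)+\phi(d(z)-x),\quad\text{with equality if }a=0. \tag{4}$$

(a) Run two batteries on the same inputs from any two levels. The first uses $\pi^*$. The second uses $a=0$ until it can match the first battery's post-decision level. It then does so, at extra cost at most $c_{\max}$, and copies the first afterwards.

The first battery's post-decision level never exceeds $B-d(z)$, because $B\ge2d(z)$. So the second can match whenever it is full, and it loses no harvest in the slots before the match. Over any initial run of those slots, the first therefore withdraws at most $2B$ more than the second. By (4) and summation by parts, the discounted extra cost of those slots is at most $2\phi B$.

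(b) Let $\Theta=\max_{z,\,y<y'}[V^*(z,y)-V^*(z,y')-\phi(y'-y+K)]^+$. Take $b<b'$, and let the optimal action $a'$ at $b'$ withdraw $x'$.

If $b'<d(z)$ or $b\ge d(z)+a'$, use $a'$ at $b$, with the same cost and withdrawal. Otherwise use $a=0$ at $b$. This withdraws some $x\le x'$ and, by (4), costs at most $\phi(x'-x)\le\phi K$ more. The gap between the levels becomes $b'-b-(x'-x)$.

Apply the definition of $\Theta$ if the resulting gap is positive, and monotonicity otherwise. In every case,

$$C^*(z,b)-C^*(z,b')\le\phi(b'-b+K)+\delta\Theta .$$

Harvesting preserves order and does not widen gaps. Hence $\Theta\le\delta\Theta$, so $\Theta=0$.

(c) We check that value iteration preserves $0\le V(z,y-1)-V(z,y)\le\phi$. For $1\le b\le d(z)$, we have $C(z,b-1)-C(z,b)=\phi$. For $b>d(z)$, every action feasible at $b-1$ is feasible at $b$. An action feasible only at $b$ can be lowered by one at $b-1$, with the same post-decision level and extra cost at most $\phi$. Thus $0\le C(z,b-1)-C(z,b)\le\phi$, and the harvest step preserves this. ∎

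## V. Post-Decision State Based Online Learning

### A. The algorithm

The algorithm of [1] keeps tables $\hat c^t,\hat C^t,\hat V^t$, all initially zero. We use one deterministic non-increasing sequence $\alpha_t\in(0,1]$ for both of its learning rates. In slot $t$ it does the following.

**Step 1.** Play $\hat\pi^t(s(t))$, where $\hat\pi^t(s)$ is the smallest minimizer of $\hat c^t(s,a)+\delta\hat V^t(z,y(s,a))$.

**Step 2.** For every $s$ with environment component $e(t)$, and every $a$, set

$$\hat c^{t+1}(s,a)=(1-\alpha_t)\hat c^t(s,a)+\alpha_tc(s,a,g(t)).$$

**Step 3.** For the same states, set

$$\hat C^{t+1}(s)=\min_a\{\hat c^{t+1}(s,a)+\delta\hat V^t(z,y(s,a))\}.$$

**Step 4.** For every $y$, set

$$\hat V^{t+1}(z(t),y)=(1-\alpha_t)\hat V^t(z(t),y)+\alpha_t\hat C^{t+1}\big(z(t+1),\min\{y+g(t),B\}\big).$$

All other entries are unchanged. The tables depend only on the sequence $(z,g)$, and both value tables stay in $[0,\kappa H]$.

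### B. Replay representation

This construction is used only in the analysis. Fix integers $n\ge1$ and $t\ge2n$, and put

$$t_0=t-n,\qquad\bar\alpha=\alpha_{t-2n},\qquad M=\frac{H}{\alpha_tp_{\min}}+t_{\rm hit}.$$

In this subsection $(z(u),g(u))_{u\in\mathbb Z}$ is stationary, and we call it the *data*. Attach to each slot $u\le t$ an independent coin with success probability $\beta_u=\alpha_{\max\{u,t_0\}}\in[\alpha_t,\bar\alpha]$.

The *replay walk* from $\sigma\le t$ moves backward in time through *anchors* $\sigma=\sigma_0>\sigma_1>\cdots$. Put $Z_j=z(\sigma_j)$. Step $j$ has three parts.

1. Inspect the coins at the visits to $Z_j$, starting at $\sigma_j$ and going backward. Let $\tau_j$ be the first success.
2. Let $\nu_j$ be the last visit to $Z_j$ strictly before $\tau_j$. Output $G_j=g(\nu_j)$ and $Z_{j+1}=z(\nu_j+1)$.
3. Let $\sigma_{j+1}$ be the last visit to $Z_{j+1}$ at or before $\nu_j$.

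No coin is inspected twice, so the anchors form a Markov chain given the data. We write $\mathsf E_\sigma$ for expectation over the coins, with the data fixed.

A *functional* is a bounded measurable function $f$ of the input sequence $(Z_0,G_0,Z_1,G_1,\dots)$. Let $\bar f(z)$ be its mean under the true dynamics started at $z$. Let $\operatorname{osc}f$ be the largest length of its range with $Z_0$ fixed.

**Lemma 1.** *Averaged over the data and the coins, the output of the walk follows the true dynamics. Moreover, for every functional $f$, fixed $\sigma\le t$ and $\xi>0$,*

$$\Pr\big(|\mathsf E_\sigma f-\bar f(z(\sigma))|>\xi\operatorname{osc}f\big)\le2e^{-\xi^2/(4\bar\alpha)}.$$

*Proof.* Let $\mathcal G_u$ be generated by the data at times $\ge u$, and $\mathcal F_u$ by the data and coins at those times. These filtrations grow as $u$ decreases, and $\sigma_j,\tau_j,\nu_j$ are stopping times for $\mathcal F$.

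Given $\mathcal F_u$ with $z(u)=z$, consider the event that the previous visit to $z$ is at $u-k$, has harvest $g$, and is followed by $z'$. By the Markov property and stationarity, its probability is

$$\Pr{}_z\big(g(0)=g,\ z(1)=z',\ \text{the first return to }z\text{ is at time }k\big).$$

Summing over $k$ gives $P_g(g\mid e)P(z'\mid z)$. This is therefore the law of $(G_j,Z_{j+1})$ given $\mathcal F_{\tau_j}$, which proves the first claim.

For the second claim we may assume $0\le f\le1$, replace $\operatorname{osc}f$ by $1$, and take $\xi\le1$. Put $X_u=\mathbb E[f\mid\mathcal F_u]$ for $u\le\sigma$, and $\nu_{-1}=\sigma$. For $\tau_j\le u\le\nu_{j-1}$, the variable $X_u$ equals the true conditional mean of $f$ given the first $j$ outputs. Hence $X_{u-1}=X_u$ outside the event

$$I_u=\{\nu_j<u\le\tau_j\text{ for some }j\}.$$

Fix the data. Call a slot $v\ge u$ *critical* if the previous visit to $z(v)$ is before $u$. The event $I_u$ requires a success at an inspected critical slot. Once a critical coin is inspected, all further inspections occur before $u$, whatever that coin shows. So at most one critical coin is inspected. Whether a coin is inspected does not depend on its own value, and therefore

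$$\mathsf E_\sigma\mathbf 1_{I_u}\le\bar\alpha. \tag{5}$$

For $0<\gamma\le1/\bar\alpha$, let $\varphi(x)=\gamma x-\gamma^2\bar\alpha x^2$. Then $|\varphi'|\le\gamma$ on $[0,1]$. Put $R_u=\mathsf E_\sigma\varphi(X_u)$, which is $\mathcal G_u$-measurable. By (5) and Cauchy–Schwarz,

$$|R_{u-1}-R_u|\le\gamma\bar\alpha\le1,\qquad(R_{u-1}-R_u)^2\le\gamma^2\bar\alpha\,\mathsf E_\sigma(X_{u-1}-X_u)^2 .$$

Since $X$ is a martingale as $u$ decreases,

$$\mathbb E[R_{u-1}-R_u\mid\mathcal G_u]=-\gamma^2\bar\alpha\,\mathbb E[(X_{u-1}-X_u)^2\mid\mathcal G_u].$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now shows that $e^{R_u}$ is a supermartingale as $u$ decreases. We have $R_\sigma\le\gamma\bar f(z(\sigma))$. Also $X_u\to f$, so $\lim R_u\ge\gamma\mathsf E_\sigma f-\gamma^2\bar\alpha$. Thus

$$\mathbb E\exp\{\gamma(\mathsf E_\sigma f-\bar f(z(\sigma)))\}\le e^{\gamma^2\bar\alpha}.$$

Apply Markov's inequality with $\gamma=\xi/(2\bar\alpha)$, and repeat for $1-f$. ∎

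The bound depends neither on the number of slots that $f$ involves nor on how fast the chain mixes. We next show that the walk takes many steps before leaving $[t_0,t]$. Let $J=\min\{j:\sigma_j<t_0\}$, and let $\sigma(z)$ be the last visit to $z$ at or before $t$. From now on, $C$ and $c$ without arguments denote positive absolute constants.

**Lemma 2.** *For every $z$, $\ \mathbb E\big[\mathsf E_{\sigma(z)}\delta^{(J-1)^+}\big]\le2e^{-cn/M}$.*

*Proof.* Let $\Phi=(I-P+\mathbf 1p)^{-1}$. For a finite irreducible chain, $\mathbb E_zT_{z'}=(\Phi_{z'z'}-\Phi_{zz'})/p(z')$ [18]. The corresponding matrix of the reversed chain has entries $p(z')\Phi_{z'z}/p(z)$. Its hitting times therefore satisfy

$$\mathbb E^{\rm rev}_zT_{z'}=\mathbb E_{z'}T_z+\psi(z')-\psi(z), \tag{6}$$

where $\psi(z)=\Phi_{zz}/p(z)-1=\sum_{z''}p(z'')\mathbb E_{z''}T_z\in[0,t_{\rm hit}]$. In particular, they are at most $2t_{\rm hit}$.

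Each excursion from $Z_j$ has mean length $1/p(Z_j)$, and each coin succeeds with probability at least $\alpha_t$. So $\sigma_j-\nu_j$ has conditional mean at most $2/(\alpha_tp_{\min})$.

Given $\mathcal F_{\nu_j}$, the mean of $\nu_j-\sigma_{j+1}$ is (6) evaluated at $(Z_j,Z_{j+1})$. By Lemma 1, its first term averages to $\sum_{z'}P(z'\mid Z_j)\mathbb E_{z'}T_{Z_j}=1/p(Z_j)-1$. The $\psi$ terms telescope. Hence $\ell$ consecutive steps take expected time at most $3\ell/(\alpha_tp_{\min})+t_{\rm hit}$.

From any intermediate stage of the walk, including the search for $\sigma(z)$, the next anchor is reached in expected time at most $1+4t_{\rm hit}+2/(\alpha_tp_{\min})$. By Markov's inequality, an interval of $\lceil CM\rceil$ slots contains at least $\lceil H\rceil+1$ anchors with probability at least $1/2$, conditionally on $\mathcal F$ at its right end. Since $\delta^{\lceil H\rceil}\le e^{-1}$, the expectation in the lemma is at most $((1+e^{-1})/2)^{\lfloor n/\lceil CM\rceil\rfloor}$. ∎

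## VI. Algorithm Analysis

### A. Convergence rate of the PDS learning algorithm

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $t\ge2n$, $\eta\in(0,1)$, $\bar\alpha=\alpha_{t-2n}$ and $\Lambda=\log(2n(B+1)/\eta)$. If*

$$n\ge C_0\Lambda\Big(\frac{H}{\alpha_tp_{\min}}+t_{\rm hit}\Big), \tag{7}$$

*then from any initial state, with probability at least $1-\eta$,*

$$\|\hat V^t-V^*\|_\infty\le C\kappa H\Big(\log(2H)\sqrt{\bar\alpha\Lambda}+H\bar\alpha\Big).$$

*Proof.* We may assume $\bar\alpha<1$. By (7), $n$ is at least each of $H$, $1/\alpha_t$, $1/p_{\min}$ and $|\mathcal Z|$. Conditioning stationary data on $z(0)$ multiplies probabilities by at most $1/p_{\min}\le n$. It therefore suffices to treat stationary data with failure probability $\eta/n$.

*Step 1: A good event.* Let $\xi=C\sqrt{\bar\alpha\Lambda}$. Fix a deterministic family of at most $2n(B+1)^2$ functionals with $\bar f=0$, to be chosen in Step 3. We claim that the following hold with probability at least $1-\eta/n$:

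$$|\mathsf E_\sigma f|\le(\xi+\mathbf 1\{\sigma<t_0\})\operatorname{osc}f\quad\text{for all }\sigma\le t\text{ and all }f\text{ in the family}, \tag{8}$$

$$\mathsf E_{\sigma(z)}\delta^{(J-1)^+}\le\bar\alpha\quad\text{for all }z, \tag{9}$$

$$\|\hat c^u-c\|_\infty\le\kappa\xi\quad\text{for }t_0\le u\le t. \tag{10}$$

Inequality (8) is trivial for $\sigma<t_0$. Otherwise it follows from Lemma 1 and a union bound. Inequality (9) follows from Lemma 2, (7) and Markov's inequality, since $\bar\alpha\ge1/n$.

For (10), condition on the path of $z$. Then $\hat c^u(s,a)$ is a convex combination of $\hat c^{t-2n}(s,a)$ and independent unbiased cost samples. The sample weights are at most $\bar\alpha$, so their squares sum to at most $\bar\alpha$. By Hoeffding's inequality, the samples contribute an error above $\kappa\xi/2$ with probability at most $2e^{-\xi^2/(2\bar\alpha)}$.

The remaining weight is at most $(1-\alpha_t)^N$, where $N$ counts the visits to $z$ in $[t-2n,t_0)$. Mark each visit independently with probability $\alpha_t$. From any state, a marked visit occurs in expected time at most $M$, so $\mathbb E(1-\alpha_t)^N\le2^{-\lfloor n/\lceil2M\rceil\rfloor}$. By (7) and Markov's inequality, this weight is at most $1/n\le\xi/2$ with the required probability. A union bound gives (10).

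We work on this event. Note that (9) forces $\sigma(z)\ge t_0$.

*Step 2: Reduction to a replay control problem.* For $v:\{0,\dots,B\}\to\mathbb R$, define

$$(\mathcal T_{g,z'}v)(y)=\min_a\{c(s',a)+\delta v(y(s',a))\},\qquad s'=(z',\min\{y+g,B\}).$$

Let $(\tilde V_\sigma)_{\sigma\le t}$ be the unique bounded solution of

$$\tilde V_\sigma=\mathsf E_\sigma\big[\mathcal T_{G_0,Z_1}\tilde V_{\sigma_1}\big].$$

This is the optimal cost of a controller that is driven by the replay walk and knows the data, but not the future coins.

For $t_0\le\sigma\le t$, put $W_\sigma=\hat V^\sigma(z(\sigma),\cdot)$ and $D_\sigma=\|W_\sigma-\tilde V_\sigma\|_\infty$. Let $\sigma=u_0>u_1>\cdots$ be the visits to $z(\sigma)$. Unrolling Step 4 of the algorithm writes $W_\sigma$ as the average of the targets used at $u_i$, $i\ge1$, with weights

$$\beta_{u_i}\prod_{k=1}^{i-1}(1-\beta_{u_k}).$$

Here the target at any $u_i<t_0$ is replaced by $\hat V^{t_0}(z(\sigma),\cdot)$.

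These weights are the law of the first success in trials with probabilities $\beta_{u_1},\beta_{u_2},\dots$. The index $i$ with $\nu_0=u_i$ is the first success in trials with probabilities $\beta_{u_0},\beta_{u_1},\dots$. Coupling the trials bounds the total variation distance by $\sum_i(\beta_{u_i}-\beta_{u_{i-1}})\le\bar\alpha$.

Now consider the target used at $\nu_0$, and suppose that $\sigma_1\ge t_0$. The row $\hat C^{\nu_0+1}(Z_1,\cdot)$ was computed from $\hat c^{u+1}$ and $\hat V^u(Z_1,\cdot)$ for some $u\in[\sigma_1,\nu_0]$. The latter row is $W_{\sigma_1}$ after at most one update, so it is within $\bar\alpha\kappa H$ of $W_{\sigma_1}$. With (10), this gives

$$D_\sigma\le\kappa\xi+2\bar\alpha\kappa H+\mathsf E_\sigma\big[\delta D_{\sigma_1}\mathbf 1\{\sigma_1\ge t_0\}+\kappa H\mathbf 1\{\sigma_1<t_0\}\big].$$

Iterating yields $D_\sigma\le\kappa H(\xi+2H\bar\alpha+\mathsf E_\sigma\delta^{J-1})$. The row $\hat V^t(z,\cdot)$ is $W_{\sigma(z)}$ after at most one update, so (9) implies

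$$\|\hat V^t(z,\cdot)-\tilde V_{\sigma(z)}\|_\infty\le\kappa H(\xi+4H\bar\alpha). \tag{11}$$

*Step 3: Chaining.* It remains to bound what the replay controller gains from knowing the data. Let $\sigma=\sigma(z)$ and

$$\Delta_j(y)=C^*(Z_{j+1},\min\{y+G_j,B\})-V^*(Z_j,y).$$

Consider any feasible control, with post-decision levels $Y_0=y,Y_1,\dots$ and mean costs $c_1,c_2,\dots$. By (2),

$$c_{j+1}+\delta V^*(Z_{j+1},Y_{j+1})\ge V^*(Z_j,Y_j)+\Delta_j(Y_j),$$

with equality under $\pi^*$. Multiply by $\delta^j$ and sum, once for the optimal replay control and once for $\pi^*$. This gives

$$|\tilde V_\sigma(y)-V^*(z,y)|\le\sup\Big|\mathsf E_\sigma\sum_{j\ge0}\delta^j\Delta_j(Y_j)\Big|, \tag{12}$$

where the supremum is over controls in which $Y_j$ is determined by the data and the first $j$ steps of the walk.

Let $F_{\ell,y}$ be the functional $\sum_{j<\ell}\delta^j\Delta_j(Y_j)$ obtained by running $\pi^*$ from level $y$. Its true mean is zero, and

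$$F_{\ell,y}=\sum_{j<\ell}\delta^jc_{j+1}+\delta^\ell V^*(Z_\ell,Y_\ell)-V^*(Z_0,y).$$

Hence $\operatorname{osc}F_{\ell,y}\le\kappa H$.

By (1), the distance between two batteries with the same inputs grows by at most $K$ per slot, whatever their controls. If $|y-y'|\le K\ell$, the levels after $\ell$ slots thus differ by at most $2K\ell$, and their values differ by at most $2\kappa\ell$. The accumulated costs differ by at most $\kappa\ell$. Therefore

$$\operatorname{osc}(F_{\ell,y}-F_{\ell,y'})\le6\kappa\ell\quad\text{if }|y-y'|\le K\ell. \tag{13}$$

Let $k_0=\lceil\log_2H\rceil$. The family in Step 1 consists of the functionals $F_{2^{k_0},y}$ and the differences in (13) with $\ell=2^k$, $0\le k<k_0$.

Given a control $Y$, let $Y^k_j$ be the level obtained by following $Y$ up to step $2^k\lfloor j/2^k\rfloor$ and then $\pi^*$ up to step $j$. Then $Y^0=Y$. The sequences $Y^k$ and $Y^{k+1}$ agree on the first half of each dyadic block of length $2^{k+1}$. On the second half both follow $\pi^*$, from levels at most $K2^k$ apart. Telescoping over $k$ gives

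$$\sum_j\delta^j\Delta_j(Y_j)=\sum_{i\in2^{k_0}\mathbb N_0}\delta^iF^{(i)}_{2^{k_0},Y_i}+\sum_{k<k_0}\ \sum_{i/2^k\text{ odd}}\delta^i\Big(F^{(i)}_{2^k,Y_i}-F^{(i)}_{2^k,Y_i^{k+1}}\Big),$$

where the superscript $(i)$ denotes evaluation on the inputs from step $i$ onward.

Given the data and the first $i$ steps, the levels $Y_i$ and $Y_i^{k+1}$ are fixed, and the rest of the walk is a fresh walk from $\sigma_i$. By (8), each term of block length $\ell$ has conditional mean at most $6\kappa\ell\,\delta^i(\xi+\mathbf 1\{i\ge J\})$ in absolute value. This includes the first sum, because $H\le2^{k_0}$.

For $\ell\le2H$ we have $1-\delta^\ell\ge\ell/(3H)$, so

$$\sum_{i\in\ell\mathbb N_0}\delta^i(\xi+\mathbf 1\{i\ge J\})\le\frac{3H}{\ell}(\xi+\delta^J).$$

By (9), each of the $k_0+1$ scales therefore contributes at most $18\kappa H(\xi+\bar\alpha)$ to (12). Combining this with (11) proves the theorem. ∎

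**Corollary 1.** *Let $0<\varepsilon\le\kappa$ and $n=\lfloor t/2\rfloor$, and use the constant step $\alpha=c\,\varepsilon^2/(\kappa^2H^2\Lambda\log^2(2H))$. Then $\|\hat V^t-V^*\|_\infty\le\varepsilon$ with probability at least $1-\eta$, provided that*

$$t\ge C\Big(\frac{\kappa^2H^3\Lambda^2\log^2(2H)}{p_{\min}\varepsilon^2}+\Lambda\,t_{\rm hit}\Big).$$

*If instead $\alpha_t=(t+1)^{-r}$ with $0<r<1$, then almost surely $\|\hat V^t-V^*\|_\infty=O(t^{-r/2}\sqrt{\log t})$.*

*Proof.* The first statement follows by substitution. For the second, take $n=\lfloor t/4\rfloor$ and $\eta=t^{-2}$, and apply the Borel–Cantelli lemma. ∎

Any upper bound on $\kappa$ may be used in its place. With a bound from Proposition 1, the constant step requires no knowledge of the exogenous chain.

### B. Structure and accuracy of the learned policy

Write $\nabla f(y)=f(y-1)-f(y)$. In the *convex model*, the feasible actions are $0\le a\le\min\{b,K\}$ and the post-decision level is $y=b-a$. The cost $c(z,a,g)$ is convex in $a\in\{0,\dots,K\}$, with $|\nabla c|\le L$ for some $L>0$.

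These are the dynamics used in the proofs of [1, Lemma 2 and Theorem 2]. Basic operation can be included by reading $a$ as the total withdrawal and charging $\phi[d(z)-a]^+$ for the shortfall, as long as the resulting cost is convex.

Let $\mathcal V$ be the set of functions with $L\ge\nabla v(1)\ge\dots\ge\nabla v(B)\ge0$. The first lemma is the standard description of an infimal convolution.

**Lemma 3.** *Let $c(\cdot)$ be convex with $|\nabla c|\le L$, and let $v\in\mathcal V$. Let $w$ be the decrement at $y$ of the function*

$$y\mapsto\min_a\{c(a)+\delta v(\min\{y+g,B\}-a)\}.$$

*If $y+g>B$, then $w=0$. Otherwise $w$ is the $(y+g)$-th largest of*

$$\nabla c(1),\dots,\nabla c(K),\ \delta\nabla v(1),\dots,\delta\nabla v(B).$$

*In particular, this function belongs to $\mathcal V$. Also, the smallest minimizer of $c(a)+\delta v(b-a)$ increases by $0$ or $1$ when $b$ increases by $1$.*

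*Proof.* The quantity $c(a)+\delta v(b-a)$ equals $c(0)+\delta v(0)$, minus the first $a$ entries of the first list, minus the first $b-a$ entries of the second. Both lists are non-increasing, so it is optimal to select the $b$ largest entries. Breaking ties in favor of the second list gives the smallest minimizer, and raising $b$ by one selects one more entry. The $b$-th largest entry lies in $[\delta\nabla v(b),L]\subseteq[0,L]$. ∎

The next lemma bounds the error of this backup by the error at a single level that does not depend on the estimate.

**Lemma 4.** *Fix $c(\cdot)$, $g$ and $y$ as in Lemma 3, a function $v^*\in\mathcal V$ with corresponding decrement $w^*$, and a sign $\varsigma\in\{\pm1\}$. There are $y^+\in\{1,\dots,B\}$ and $\theta\in[0,1]$ such that $|w^*-\delta\nabla v^*(y^+)|\le L\theta$ and, for every $v\in\mathcal V$,*

$$\varsigma(w-w^*)\le\delta(1-\theta)\big[\varsigma(\nabla v-\nabla v^*)(y^+)\big]^+ .$$

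*Proof.* If $b=y+g>B$, take $\theta=1$ and any $y^+$. Otherwise set $\nabla c(a)=-\infty$ for $a>K$, and $\nabla c(0)=\nabla v(0)=+\infty$. The $b$-th largest entry of two sorted lists satisfies

$$w=\min_{\substack{a+i=b+1\\a,i\ge1}}\max\{\nabla c(a),\delta\nabla v(i)\}=\max_{\substack{a+i=b\\a,i\ge0}}\min\{\nabla c(a),\delta\nabla v(i)\}.$$

Choose $(a,i)$ attaining the first expression for $v^*$ if $\varsigma=1$, and the second if $\varsigma=-1$. If $i=0$, then $w\ge w^*$, and we again take $\theta=1$.

Otherwise put $y^+=i$ and $L\theta=\varsigma(w^*-\delta\nabla v^*(i))\in[0,L]$. Using the same pair for $v$ gives

$$\varsigma(w-w^*)\le[x-L\theta]^+,\qquad x=\delta\varsigma(\nabla v-\nabla v^*)(i).$$

Since $x\le L$, the right side is at most $(1-\theta)x^+$. ∎

**Theorem 2.** *In the convex model, $\hat\pi^t(z,b+1)-\hat\pi^t(z,b)\in\{0,1\}$ for all $t$, $z$ and $b<B$. Under condition (7), with probability at least $1-\eta$,*

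$$\|\nabla\hat V^t-\nabla V^*\|_\infty\le CL\big(\sqrt{\bar\alpha\Lambda}+H\bar\alpha\big),\qquad\|C^{\hat\pi^t}-C^*\|_\infty\le CLKH\big(\sqrt{\bar\alpha\Lambda}+H\bar\alpha\big).$$

*Hence, for $0<\varepsilon\le LK$ and a suitable constant step, $\hat\pi^t$ is $\varepsilon$-optimal after $\tilde O\big((LK)^2H^3/(p_{\min}\varepsilon^2)+t_{\rm hit}\big)$ slots.*

*Proof.* Each $\hat c^u$ is a convex combination of zero and sampled costs. By Lemma 3 and induction, all rows of $\hat V^u$ and $\hat C^u$ belong to $\mathcal V$. Value iteration gives the same for $V^*$ and $\tilde V$, and in particular $\kappa\le\max\{c_{\max},LK\}$. The first claim now follows from Lemma 3.

We use the good event of Theorem 1, with the family of $2B$ functionals defined below. The proof of (10) also gives $\|\nabla\hat c^u-\nabla c\|_\infty\le L\xi$, after enlarging the constant in $\xi$.

Order statistics are 1-Lipschitz in the maximum norm. Repeating Step 2 for $D'_\sigma=\|\nabla W_\sigma-\nabla\tilde V_\sigma\|_\infty$ therefore gives

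$$D'_\sigma\le2\bar\alpha L+\mathsf E_\sigma\big[\max\{L\xi,\delta D'_{\sigma_1}\}\mathbf 1\{\sigma_1\ge t_0\}+L\mathbf 1\{\sigma_1<t_0\}\big].$$

Iterate the resulting inequality for $[D'_\sigma-L\xi]^+$ and use (9). This yields

$$\|\nabla\hat V^t(z,\cdot)-\nabla\tilde V_{\sigma(z)}\|_\infty\le L(\xi+4H\bar\alpha). \tag{14}$$

Fix a sign $\varsigma$ and a level $Y_0=y\ge1$. At step $j$, apply Lemma 4 to $c(Z_{j+1},\cdot)$, $G_j$, $Y_j$ and $V^*(Z_{j+1},\cdot)$. Call the resulting quantities $w_j^*$, $\theta_j$ and $Y_{j+1}=y^+$. Define

$$\Gamma_j=\delta^j\prod_{i<j}(1-\theta_i),\qquad S_y=\sum_{j\ge0}\Gamma_j\big(w^*_j-\nabla V^*(Z_j,Y_j)\big).$$

By (2), the functional $S_y$ has true mean zero. Rearranging the sum gives

$$S_y+\nabla V^*(Z_0,y)=\sum_j\Gamma_j\big(w_j^*-\delta(1-\theta_j)\nabla V^*(Z_{j+1},Y_{j+1})\big).$$

The $j$-th term is at most $2L\Gamma_j\theta_j$ in absolute value, and $\sum_j\Gamma_j\theta_j\le1$. Hence $\operatorname{osc}S_y\le4L$. We take these functionals, for both signs, as the family in (8).

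Put $U_\sigma(y)=\varsigma\mathsf E_\sigma S_y$ and $E_\sigma(y)=\varsigma(\nabla\tilde V_\sigma(y)-\nabla V^*(z(\sigma),y))$. Lemma 4 and the Markov property of the walk give

$$E_\sigma(y)-U_\sigma(y)\le\mathsf E_\sigma\Big[\delta(1-\theta_0)\big([E_{\sigma_1}(Y_1)]^+-U_{\sigma_1}(Y_1)\big)\Big].$$

Note that $E^+-U=\max\{E-U,-U\}$, which never exceeds $5L$. By (8), $|U_\sigma|\le4L\xi$ for $\sigma\ge t_0$. So $Q_\sigma=\max_y[E_\sigma(y)-U_\sigma(y)-4L\xi]^+$ satisfies

$$Q_\sigma\le\delta\,\mathsf E_\sigma\big[Q_{\sigma_1}\mathbf 1\{\sigma_1\ge t_0\}+5L\mathbf 1\{\sigma_1<t_0\}\big].$$

Iterating and using (9) gives $Q_{\sigma(z)}\le5L\bar\alpha$, and hence $E_{\sigma(z)}\le8L\xi+5L\bar\alpha$. This holds for both signs. Together with (14), it proves the bound on $\nabla\hat V^t$.

Finally, consider the estimated and true objectives in Step 1 of the algorithm as functions of $a$. Their difference changes by at most $\epsilon'=L\xi+\|\nabla\hat V^t-\nabla V^*\|_\infty$ between consecutive actions. So $\hat\pi^t(s)$ is within $K\epsilon'$ of the minimum in (2) at every state. Summing these discounted losses gives $C^{\hat\pi^t}-C^*\le HK\epsilon'$. ∎

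## VII. Performance Limits

We now compare the algorithm with all possible learners. Costs are normalized, and other scales follow by multiplying them by a constant.

**Theorem 3.** *There are absolute constants $H_0,c,C$ with the following property. Let $H\ge H_0$, $0<\varepsilon\le1$, $0<p_0\le c/\log(H/\varepsilon)$ and $T\ge H/p_0$. There are two instances of the convex model, differing only in $P$, with $K=L=\kappa=1$, $p_{\min}\ge p_0$ and $t_{\rm hit}\le CT$, for which the following holds. If an algorithm observes $t$ slots and estimates $V^*$ within $\varepsilon$ with probability at least $3/4$ on both instances, then*

$$t\ge c\Big(\frac{H^3}{p_0\,\varepsilon^2\log(H/\varepsilon)}+T\Big).$$

*The same bound holds for returning an $\varepsilon$-optimal policy.*

*Proof.* *The instances.* Only the congestion varies, and $g=d=\omega=0$. One unit of energy processes a slot's workload, so the cost is $h(z)(1-a)$ with $a\in\{0,1\}$. Put

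$$B=\lfloor H/8\rfloor,\qquad m=\min\{B+1,\lceil\log_2(B^2/\varepsilon)\rceil\},\qquad q=12mp_0/H .$$

For large $H_0$ and small $c$, we have $B\ge H/16$ and $qH\le1/256$.

The states are $\mathsf o,\mathsf r,\mathsf w$ and a ladder $0,\dots,m$. Learning starts at $\mathsf o$. For a parameter $\theta\le1/2$, the kernels $P_\pm$ make the following moves and otherwise stay in place.

| Move | Probability |
|---|---|
| $\mathsf o\to\mathsf r$ and $\mathsf r\to\mathsf o$ | $1/T$ |
| $\mathsf r\to\mathsf w$ | $q$ |
| $\mathsf w\to0$ | $(1\pm\theta)/H$ |
| $\mathsf w\to\mathsf r$ | $(1\mp\theta)/H$ |
| $k\to k+1$ for $k<m$, and $m\to\mathsf r$ | $m/H$ |

Between successive entrances to $\mathsf w$, the chain spends on average $1/q$ slots in each of $\mathsf o$ and $\mathsf r$, $H/2$ slots in $\mathsf w$, and $(1\pm\theta)H/(2m)$ slots in each ladder state. The mean cycle length lies in $[2/q,3/q]$. Hence

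$$p_{\min}\ge p_0,\qquad p(\mathsf w)\le3mp_0,\qquad p(\mathsf o)\ge1/3 .$$

Every state reaches $\mathsf r$, and is reached from it, in expected time $O(T+1/q)=O(T)$.

On the ladder set $h(k)=(1+1/(\delta m))^{k-m}\in[e^{-2},1]$. At the other three states set $h(z)=h(0)\,\mathbb E_z\delta^{T_0}$, computed with $\theta=0$. The quantity $\chi=\mathbb E_{\mathsf r}\delta^{T_{\mathsf w}}$ is at most $qH\le1/256$, so $h(\mathsf r)\le h(0)/2$.

The function $\delta P_\pm h-h$ vanishes except at $m$ and $\mathsf w$. At $m$ it lies in $[-1,0]$. At $\mathsf w$ it equals $\pm\gamma$, where

$$\gamma=\delta\theta\,(h(0)-h(\mathsf r))/H\ge\theta/(30H).$$

Choose $\theta$ so that $\gamma B^2=40\varepsilon$. Then $\theta\le C\varepsilon/H\le1/2$.

*Separation.* Run any policy from $(\mathsf w,B)$, with post-decision levels $y_j$. Summation by parts expresses its expected saving as

$$\mathbb E\sum_j\delta^jh(z_j)a_j=Bh(\mathsf w)+\mathbb E\sum_j\delta^jy_j(\delta P_\pm h-h)(z_j)=Bh(\mathsf w)\pm\gamma(N_1+N_2)-N_3 .$$

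Here $N_1$ is the expected sum of $\delta^jy_j$ over the first stay in $\mathsf w$, and $N_2$ is the same sum over later stays. The term $N_3\ge0$ comes from state $m$. We bound these in turn.

- The length of the first stay has the same law under both kernels, so $N_1$ is the same in both instances. It lies between its value $N_-$ for always spending and its value $N_+$ for never spending. Moreover, $N_+-N_-\ge\sum_{j<B}(1-3/H)^j(j+1)\ge B^2/4$.
- Every return to $\mathsf w$ passes through $\mathsf r$, so $0\le N_2\le\chi BH\le B^2/16$.
- Suppose that the policy spends in every ladder slot while it can. It then holds energy at $m$ only if its first climb takes at most $B$ slots. This has probability at most $(eB/H)^m\le2^{-m}$, and is impossible if $m=B+1$. At most $B$ slots contribute to $N_3$, each by at most $B$. So $N_3\le\varepsilon$ for such a policy.

Under $P_+$, the optimal saving is thus at least $Bh(\mathsf w)+\gamma N_+-\varepsilon$. Under $P_-$, it is at least $Bh(\mathsf w)-\gamma(N_-+B^2/16)-\varepsilon$. The losses of any one policy in the two instances therefore sum to at least

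$$\gamma(N_+-N_--B^2/8)-2\varepsilon\ge3\varepsilon .$$

So no policy is $\varepsilon$-optimal in both.

Next, $\delta(V^*(\mathsf w,0)-V^*(\mathsf w,B))$ is the best saving with first action $0$. It is at least $Bh(\mathsf w)+9\varepsilon$ under $P_+$ and at most $Bh(\mathsf w)$ under $P_-$. So no estimate is $\varepsilon$-accurate in both.

*Information.* In either task, success requires the two laws of the observations to be at total variation distance at least $1/2$. They agree until the chain leaves $\mathsf o$, so $t\ge T/2$.

The expected number of transitions observed from $\mathsf w$ is at most $t\,p(\mathsf w)/p(\mathsf o)\le9mp_0t$. Each contributes Kullback–Leibler divergence

$$\frac{2\theta}{H}\log\frac{1+\theta}{1-\theta}\le\frac{8\theta^2}{H}.$$

Pinsker's inequality gives $72mp_0t\theta^2/H\ge1/2$. The theorem follows from $\theta\le C\varepsilon/H$ and $m\le C\log(H/\varepsilon)$. ∎

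## VIII. Conclusion

We have replaced the asymptotic convergence theorem of [1] by a finite-time guarantee that is minimax optimal up to logarithmic factors in the range of Theorem 3. The algorithm needs only a suitable step size. Because its samples are shared across battery levels and withdrawals are bounded, it avoids the extra horizon factor that minimization costs Q-learning.

Three questions remain. Our bounds are measured in units of $\kappa$, and we do not claim that $\kappa$ can be replaced by $c_{\max}$. The matching policy guarantee is proved only in the convex model. The optimal rate is established only for accuracies up to the one-slot scale, namely $\varepsilon\le\kappa$ for values and $\varepsilon\le LK$ for policies.
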